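# The Optimal Depth of ReLU Planar Flows for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong and Chaudhuri showed that ReLU planar flows are universal approximators on the line, and that in higher dimensions they generally cannot transform one Gaussian mixture exactly into another. In this work, we determine how much this obstruction costs. Unless two mixtures are affinely equivalent, transforming one into the other to $\ell_1$ accuracy $\epsilon$ takes depth $\Theta(1/\epsilon)$ in one dimension and depth $\Theta(\log(1/\epsilon))$ in every dimension $d\ge2$. Earlier upper bounds for these flows were polynomial in $1/\epsilon$. The logarithmic lower bound holds for every orientation-preserving invertible ReLU network, so for $d\geq 2$ one neuron per layer already attains the best possible rate.

## 1 Introduction

A normalizing flow models a distribution as the image of a simple source under an invertible network. The simplest architecture is the planar flow (Rezende and Mohamed, 2015), in which each layer has a single neuron.

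Kong and Chaudhuri (2020) began the study of its expressive power. With the ReLU non-linearity, they proved universal approximation in one dimension (their Theorem 3.2). In higher dimensions they found a topology matching condition that generally forbids exact transformation between mixtures of Gaussians (MoG), at any depth (their Corollary 4.1.1). This leaves open how large the error must be at depth $T$. An error of order $1/T$ would be a real limitation, while an error of order $2^{-T}$ would hardly be one.

In this work, we answer this question for every pair of Gaussian mixtures in every dimension. The main difficulty is that the usual fast constructions for ReLU networks repeatedly fold their input, and an invertible layer cannot fold. We get around this by using one coordinate as a reversible memory for another. No auxiliary dimensions are added.

We make three contributions.

First, we show that in one dimension the optimal depth is $\Theta(1/\epsilon)$, unless the two mixtures are affinely equivalent.

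We next make the topology matching obstruction quantitative. Between any two real-analytic densities that are not affinely equivalent, a flow with $T$ ReLU neurons has error at least $2^{-O(T)}$. For a Gaussian source and a mixture target, we give explicit exponents.

Finally, we prove our main result, which is that this bound is attained. For $d\ge2$, planar flows of depth $O(\log(1/\epsilon))$ transform any Gaussian mixture into any other to accuracy $\epsilon$. For a Gaussian source, the leading terms of our bounds match up to absolute constants in two natural families:

- For $K$ components with a shared covariance and affinely independent means, the depth is of order $K\log(1/\epsilon)$.
- For two components with generic covariances, it is of order $d\log(1/\epsilon)$.

Thus, on the very targets used to exhibit their limitations, ReLU planar flows are exponentially more efficient in higher dimensions than in one.

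### 1.1 Related Work

The closest upper bounds come from control theory. Consider the equation $\dot z=u\,\mathrm{ReLU}(w^\top z+b)$ with piecewise constant parameters. Its flow map is a composition of ReLU planar layers, one for each constant piece. Ruiz-Balet and Zuazua (2024) proved that these maps are universal in $\ell_1$, and Álvarez-López et al. (2025) treated relative entropy. These constructions work through a grid, at a cost polynomial in $1/\epsilon$. The best rate we know of is due to Geshkovski and Ruiz-Balet (2026), who use $O(\epsilon^{-2})$ pieces for Sobolev-regular transport maps and compactly supported sources. Those results cover much larger classes of targets than ours, but give no faster rate for mixtures.

On the negative side, Koehler et al. (2021) proved depth lower bounds for mixtures with many well-separated components. Their bounds grow with the number of components at fixed accuracy, whereas ours concern a fixed target as $\epsilon\to0$. The identifiability results of Kivva et al. (2022) imply that two mixtures related exactly by a piecewise affine bijection are affine images of each other. Theorem 4.1 is a quantitative statement of this kind.

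Section 6 credits the techniques that we borrow.

## 2 Preliminaries

### 2.1 Definitions and Notation

We write $f\#q$ for the density of $f(z)$ when $z$ has density $q$, and $\gamma_d$ for the standard Gaussian density on $\mathbb R^d$.

**ReLU Planar Flows.** A *layer* is a map
$$z\mapsto z+u\,\mathrm{ReLU}(w^\top z+b),\qquad u,w\in\mathbb R^d,\quad b\in\mathbb R,\quad 1+u^\top w>0 .$$
The inequality is the condition for invertibility. A *planar flow of depth $T$* is a composition of $T$ layers.

**General ReLU Flows.** A *$T$-neuron flow* is an orientation-preserving homeomorphism of $\mathbb R^d$ computed by a feed-forward network with at most $T$ ReLU neurons and arbitrary skip connections. This includes planar flows of depth $T$. It also includes orientation-preserving ReLU Sylvester flows and residual flows with $T$ hidden units in total.

**Gaussian Mixtures.** A mixture is a density $p=\sum_{i=1}^Kp_i$, where $p_i=\pi_i\,\mathcal N(\mu_i,\Sigma_i)$ and $\pi_i>0$. We write $K_\Sigma$ for the number of distinct covariance matrices. The *rank* $r$ is the least number of linear forms through which all the ratios $p_i/p_1$ factor. Thus $r\le d$, and $r=0$ exactly when $p$ is Gaussian. If $K_\Sigma=1$, then $r$ is the dimension of the affine hull of the means.

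### 2.2 Problem Statement

For a source $q$ and a target $p$, define
$$T_\epsilon(p,q)=\inf\{T:\ \|f\#q-p\|_1\le\epsilon\text{ for some planar flow }f\text{ of depth }T\}.$$
We call $p$ and $q$ *affinely equivalent* if an affine map with positive determinant transforms $q$ into $p$. We ask two questions.

**Q1** (Accuracy): If two mixtures are not affinely equivalent, how fast does $T_\epsilon$ grow as $\epsilon\to0$?

**Q2** (Size of the target): For a Gaussian source, how does the leading term depend on the dimension and on the number of components?

### 2.3 Additional Definitions and Notations

The constants $c,C>0$, and those implicit in $O,\Omega,\Theta$, may depend on $p$, $q$ and $d$. We write $O_{\rm abs}$ when the constant is absolute. The volume of a set $X$ is $|X|$.

For $a<a'$ and $1+u^\top w>0$, a *ramp* is the map
$$z\mapsto z+u\left[\mathrm{ReLU}(w^\top z-a)-\mathrm{ReLU}(w^\top z-a')\right].$$
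It is the identity on one side of a slab and a translation on the other.

**Lemma 2.1** (Basic Operations).

1. *The inverse of a layer is a layer. So is its conjugate by an invertible affine map.*
2. *A ramp takes two layers.*
3. *A translation takes one layer, and a linear map $I+uw^\top$ with $1+u^\top w>0$ takes two. Every affine map with positive determinant takes at most $8d+1$.*
4. *For a $T$-neuron flow, $\mathbb R^d$ splits into at most $2^T$ convex cells on each of which the flow is affine.*

In particular, affinely equivalent densities can be transformed exactly.

### 2.4 Challenges

Exponential accuracy requires exponentially many affine pieces. On the line, an invertible layer adds at most one piece. Any fast construction must therefore use a second coordinate and then restore it.

Approximating a transport map uniformly is also insufficient. The $\ell_1$ error depends on the Jacobian determinant, which must be accurate on nearly all of the pieces.

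Finally, the usual way to sample a mixture is to draw a label, apply an affine map, and forget the label. When the components overlap, forgetting the label is not an invertible operation.

## 3 The $d=1$ case

In this section, we find the exact rate in the one-dimensional universality theorem for Gaussian mixtures.

**Theorem 3.1** (Optimal Depth on the Line). *Let $p,q$ be Gaussian mixtures on $\mathbb R$ that are not affinely equivalent. Then $T_\epsilon(p,q)=\Theta(1/\epsilon)$.*

A flow on the line is increasing, so it has to approximate the unique increasing transport map $\varphi$. Accuracy in $\ell_1$ then forces its derivative to approximate $\varphi'$. That derivative is a step function with at most $T+1$ steps, which gives an error of order $1/T$.

## 4 Lower Bounds for $d>1$

In higher dimensions, transport maps are far from unique. We therefore compare the densities directly on the affine cells of the flow. The results of this section hold for all $T$-neuron flows.

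### 4.1 Analytic Source

**Theorem 4.1** (Quantitative Topology Matching). *Let $p,q$ be real-analytic densities on $\mathbb R^d$ that are not affinely equivalent. There are $c,C>0$ such that every $T$-neuron flow $f$ satisfies*
$$\|f\#q-p\|_1\ge c\,2^{-CT}.$$

The topology matching condition of Kong and Chaudhuri compares first derivatives on an affine cell. We compare derivatives up to a finite order that depends on $p$ and $q$. The linear part of $f$ on a cell may be badly conditioned, and we control this effect with the Łojasiewicz inequality.

### 4.2 Gaussian Source

If the source is Gaussian, then $\log(f\#q)$ is quadratic on the image of each cell. To fit a mixture, these images must be thin in many directions at once. This gives explicit constants.

**Theorem 4.2** (Lower Bound in Terms of the Rank). *Let $p$ be a mixture with $K$ components and rank $r\ge1$. If a $T$-neuron flow $f$ satisfies $\|f\#\gamma_d-p\|_1\le\epsilon<1$, then*
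$$T\ge\frac{r}{2K^3}\log_2\frac1\epsilon-O(1).$$
*If the components share one covariance matrix, then*
$$T\ge\frac r4\log_2\frac1\epsilon-O(1).$$

## 5 Approximation Capacity for $d>1$

In this section, we show that planar flows attain the logarithmic lower bound.

### 5.1 Optimal Depth

**Theorem 5.1** (Logarithmic Depth). *There is an absolute constant $C_0$ with the following property. Let $d\ge2$, and let $p$ be a mixture on $\mathbb R^d$ with $K$ components, $K_\Sigma$ distinct covariances and rank $r$. For all sufficiently small $\epsilon$, depending on $p$,*
$$T_\epsilon(p,\gamma_d)\le C_0\,(K+K_\Sigma r)\log_2\frac1\epsilon .$$

Inverting a flow preserves its depth, and applying a flow to two densities preserves their $\ell_1$ distance. We can therefore pass from one mixture to another through $\gamma_d$. Together with Theorem 4.1, this answers Q1.

**Corollary 5.1.1** (MoG$\to$MoG). *Let $p,q$ be Gaussian mixtures on $\mathbb R^d$, $d\ge2$. If they are affinely equivalent, then at most $8d+1$ layers transform $q$ exactly into $p$. Otherwise,*
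$$T_\epsilon(p,q)=\Theta(\log(1/\epsilon)).$$

Combining Theorems 4.2 and 5.1 answers Q2 for two families. The first has $r=K-1$, and consists of shared-covariance mixtures as considered by Kong and Chaudhuri. The second has $r=d$.

**Corollary 5.1.2** (Sharp Leading Terms). *Let $d\ge2$, and let $\epsilon$ be sufficiently small, depending on $p$. Up to absolute constant factors, $T_\epsilon(p,\gamma_d)$ equals*

- *$K\log(1/\epsilon)$, if $p$ has $K\ge2$ components with a shared covariance and affinely independent means;*
- *$d\log(1/\epsilon)$, if $p$ has two components and $\Sigma_1-\Sigma_2$ is invertible.*

*Remark.* Let $p$ be a non-Gaussian mixture on the line. Generating $p$ from $\gamma_1$ takes depth $\Theta(1/\epsilon)$. Generating $p\otimes\gamma_1$ from $\gamma_2$ takes only depth $\Theta(\log(1/\epsilon))$, although its first marginal is the same target.

### 5.2 The Construction

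The proof of Theorem 5.1 has three steps.

First, we build arithmetic from layers. A constant number of layers can move one binary digit from one coordinate to another. Since $e^{s+a}=e^ae^s$, this lets us apply an interpolant of the exponential with $2^n$ pieces at depth $O_{\rm abs}(n)$ (Lemma A.6). We store a fixed number of registers in the high digits of the second coordinate. Addition, exponentiation and logarithm to precision $2^{-n}$ then each cost $O_{\rm abs}(n)$ layers (Lemma A.7).

Second, we *unmix* the target (Lemma A.3). On a segment of length $2^{-n}$ in the first coordinate, each $p_i$ is almost constant. We cut the segment in the proportions $p_i/p$, stretch each part to almost the full length, and move the $i$-th part to the $i$-th of $K$ distant locations. The same layers treat all segments at once. The result is a mixture with the same components placed far apart.

Third, distant components can be reshaped one at a time, at a cost independent of $\epsilon$ (Lemma A.4). To generate $p$, we unmix the trivial mixture $\gamma_d=\sum_i\pi_i\gamma_d$, reshape its components, and run the unmixing of $p$ backwards.

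## 6 Additional Related Work

### 6.1 Fast Approximation by ReLU Networks

Non-invertible ReLU networks can produce exponentially many pieces (Telgarsky, 2015). They approximate polynomials with size polylogarithmic in $1/\epsilon$, and counting pieces gives logarithmic lower bounds (Yarotsky, 2017; Liang and Srikant, 2017). Section 4 adapts this counting to densities. Bailey and Telgarsky (2018) obtained polylogarithmic size for transformations between uniform and Gaussian distributions, using non-invertible networks and the Wasserstein distance. Digit extraction by neural networks appears in Bartlett et al. (1998).

### 6.2 Reversible Computation and Coding

Storing a tape in the digits of two real coordinates is an idea of Moore (1990). Clearing scratch space by running a computation backwards is due to Bennett (1973). Our exponential is an invertible version of the classical digit-by-digit algorithms described by Muller (2016).

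Unmixing is a geometric form of arithmetic decoding with posterior probabilities, as in bits-back coding (Hinton and van Camp, 1993; Townsend et al., 2019). Our contribution is to carry out these ideas with single-neuron invertible layers, in the original dimension, with control of the density and at optimal depth.

## 7 Conclusions

The obstruction to exact transformation between Gaussian mixtures can be strengthened to an error bound of $2^{-O(T)}$. For $d\ge2$ this is the true order, even for planar flows. In one dimension the true error is of order $1/T$.

Our upper bound concerns expressive power only. It uses very large weights and badly conditioned layers, and says nothing about training. Open problems include (i) the optimal depth when all weights are bounded, (ii) the optimal dependence on $K$ for general mixtures, and (iii) which other analytic densities can be reached at logarithmic depth.

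## A Appendix

### A.1 Proof of Lemma 2.1

(1) The inverse of a layer has the same $w$ and $b$, with $u$ replaced by $-u/(1+u^\top w)$. Conjugation by an affine map with linear part $A$ replaces $(u,w)$ by $(Au,A^{-\top}w)$ and changes $b$. This preserves $u^\top w$.

(2) Apply the layer with parameters $(u,w,-a)$. Then apply the inverse of the layer with parameters $(u,w,-a'')$, where $a''=a+(1+u^\top w)(a'-a)$.

(3) A translation is the case $w=0$, $b=1$. As Kong and Chaudhuri observed, the layers $(u,w,0)$ and $(-u,-w,0)$ compose to $I+uw^\top$.

A matrix with positive determinant is a positive definite matrix times a rotation. The first factor is a product of $d$ stretches along its eigenvectors. The second is a product of at most $d/2$ plane rotations, hence of at most $d$ plane rotations through angles in $[-\pi/2,\pi/2]$. Each of these is a product of three shears. This gives at most $4d$ factors of the form $I+uw^\top$.

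(4) Take the neurons in order of evaluation. On a convex cell where the states of the earlier neurons are fixed, the next pre-activation is affine. Its sign splits the cell into at most two convex parts. ∎

For every $T$-neuron flow, a change of variables gives
$$\|f\#q-p\|_1=\int_{\mathbb R^d}\left|q(z)-p(f(z))\det J_f(z)\right|dz,\tag{1}$$
where $J_f$ is the Jacobian matrix.

### A.2 Proof of Theorem 3.1

Let $F_p,F_q$ be the distribution functions, and let $\varphi=F_p^{-1}\circ F_q$. This map is smooth, is not affine, and satisfies $q=(p\circ\varphi)\varphi'$.

**Step 1:** *lower bound.* Choose a compact interval $J$ on which $|\varphi''|\ge\kappa>0$. Let $f$ have depth $T$ and small error $\epsilon$. Since $f$ is increasing, $|F_p\circ f-F_p\circ\varphi|\le\epsilon$. Hence $|f-\varphi|\le C\epsilon$ and $p\circ f\ge c$ on $J$. Also,
$$(p\circ f)\,|f'-\varphi'|\le|(p\circ f)f'-q|+|p\circ\varphi-p\circ f|\,\varphi'.$$
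By (1), it follows that $\int_J|f'-\varphi'|\le C\epsilon$.

Each layer is increasing and has at most one breakpoint. So $f'$ is constant on each of at most $T+1$ intervals $J_k$ that partition $J$. Therefore
$$\int_J|f'-\varphi'|\ge\frac\kappa4\sum_k|J_k|^2\ge\frac{\kappa|J|^2}{4(T+1)},$$
and $T=\Omega(1/\epsilon)$.

**Step 2:** *growth of the transport map.* The Gaussian tail bounds, applied to each component, give
$$\frac{q(z)}{1-F_q(z)}\le C(1+z)\quad(z\ge0),\qquad\frac{p(y)}{1-F_p(y)}\ge c\quad(y\ge\varphi(0)).$$
The two denominators agree when $y=\varphi(z)$. With the same argument for the left tail, we obtain $\varphi'(z)\le C(1+|z|)$.

The functions $(\log p)'$ and $(\log q)'$ grow at most linearly. Hence the derivatives of $\log(p\circ\varphi)$ and of $\log\varphi'=\log q-\log(p\circ\varphi)$ are $O((1+|z|)^3)$.

**Step 3:** *upper bound.* Let $N$ be large and $L=\lceil\log N\rceil$. For each integer $-L\le j<L$, divide $[j,j+1]$ into $\lceil N/(1+j^2)\rceil$ equal cells. Let $f$ interpolate $\varphi$ linearly on these cells, and extend it with slope one.

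The map $f$ has $O(N)$ breakpoints. Starting from its leftmost affine piece, one layer inserts each breakpoint in turn. So $f$ is a planar flow of depth $O(N)$.

For $z$ inside a cell of $[j,j+1]$, there are $\zeta,\zeta'$ in the same cell with $f(z)=\varphi(\zeta)$ and $f'(z)=\varphi'(\zeta')$. By Step 2,
$$\left|\log\frac{p(f(z))f'(z)}{q(z)}\right|\le\frac{C(1+|j|)^5}{N}.$$
For large $N$ this is at most one throughout $[-L,L]$. That interval therefore contributes $O(1/N)$ to (1).

Since $f(\pm L)=\varphi(\pm L)$, the rest contributes at most $2\int_{|z|>L}q=e^{-\Omega(L^2)}$, which is also $O(1/N)$. ∎

### A.3 Proof of Theorem 4.1

We use two classical results.

- The ring of germs of real-analytic functions along a closed cube is Noetherian (Frisch, 1967).
- *Łojasiewicz inequality* (see Bierstone and Milman, 1988, Section 6). Let $F_1,F_2$ be real-analytic near a compact semianalytic set $X$. If $F_2$ vanishes at every zero of $F_1$ in $X$, then $|F_1|\ge c|F_2|^N$ on $X$ for some $c,N>0$.

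Fix a closed cube $U$ that has mass at least $7/8$ under both $p$ and $q$. Matrix norms below are Frobenius norms.

**Step 1:** *a finite Taylor expansion detects the mismatch.* For $z,y\in U$ and $A\in\mathbb R^{d\times d}$, put
$$G(v)=q(z+v)-\det A\cdot p(y+Av).$$
The Taylor coefficients of $G$ at $v=0$ are polynomials in $A$ whose coefficients are analytic in $(z,y)$. By Frisch's theorem and Hilbert's basis theorem, the ideal they generate is generated by those of order at most some $m$. Let $\Psi(z,y,A)$ be the sum of the squares of these coefficients.

If $\Psi(z,y,A)=0$, then all Taylor coefficients vanish, so $G\equiv0$. When $\det A=0$, this would give $q\equiv0$. When $\det A>0$, it would give an affine equivalence. Thus $\Psi>0$ whenever $\det A\ge0$.

Let $k$ be the degree of $\Psi$ in $A$. Apply the Łojasiewicz inequality to $F_1=t^k\Psi(z,y,A'/t)$ and $F_2=t$ on the set
$$z,y\in U,\qquad\|A'\|\le1,\qquad\det A'\ge0,\qquad0\le t\le1 .$$
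Taking $t=1/(1+\|A\|)$ and $A'=tA$, we obtain, for some $N$,
$$\sqrt{\Psi(z,y,A)}\ge c\,(1+\|A\|)^{-N}\qquad(\det A\ge0).\tag{2}$$

**Step 2:** *a large cell.* Let $\epsilon=\|f\#q-p\|_1$. We may assume $\epsilon\le1/4$. Then $U\cap f^{-1}(U)$ has $q$-mass at least $1/2$. Some cell of $f$ therefore meets it in a set of volume at least $c2^{-T}$. This set is convex, because $f$ is affine on the cell.

By John's ellipsoid theorem, a convex subset of $U$ contains a ball whose radius is at least a constant times its volume. We obtain a ball with center $z$ and radius $\rho=c2^{-T}\le1$ on which $f(z+v)=y+Av$, with $\det A>0$. Both the ball and its image lie in $U$, so $1+\|A\|\le C/\rho$.

**Step 3:** *the error on this cell.* For $\|v\|\le\rho$, the derivatives of $G$ of order $m+1$ are at most $C\rho^{-(d+m+1)}$. We combine (1), (2), Taylor's theorem and the equivalence of norms on polynomials of degree at most $m$. For every $s\le\rho$,
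$$\epsilon\ge\int_{\|v\|\le s}|G(v)|\,dv\ge s^{d+m}\left(c\rho^N-C\rho^{-(d+m+1)}s\right).$$
Take $s$ to be a small constant times $\rho^{N+d+m+1}$. Then $\epsilon$ is at least a constant times a fixed power of $\rho$. ∎

### A.4 Proof of Theorem 4.2

**Lemma A.1.** *Let $p$ be a density that is smooth and positive near $z_0$, and let $1\le k\le d$ and $m\ge3$. Suppose every linear subspace of dimension $d-k+1$ contains a vector $v$ with $\partial_v^j\log p(z_0)\ne0$ for some $3\le j\le m$. Then every $T$-neuron flow satisfies*
$$\|f\#\gamma_d-p\|_1\ge c\,2^{-mT/k}.$$

*Proof of Theorem 4.2.* We check the hypothesis of Lemma A.1 in the two cases.

**Shared covariance.** Put $\nu_i=\Sigma^{-1}\mu_i$, merging repeated components. Up to a quadratic polynomial, $\log p(z)$ equals $\log\sum_ic_ie^{\nu_i^\top z}$ for some $c_i>0$. Hence $\partial_v^4\log p(z_0)$ is the fourth cumulant of the random variable $X$ that equals $v^\top\nu_i$ with probability $p_i(z_0)/p(z_0)$.

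Choose $z_0$ far out in a direction that exposes a vertex of the convex hull of the $\nu_i$. Then one label has probability $1-\delta$, where $0<\delta\le1/10$. Let $H$ be the event that a different label occurs, and let $Y=X-\mathbb EX$.

The variable $Y$ is constant off $H$ and has mean zero. Cauchy–Schwarz therefore gives $\mathbb E[Y^2;H^c]\le\frac{\delta}{1-\delta}\mathbb E[Y^2;H]$. A second application gives
$$\mathbb EY^2\le\frac{\mathbb E[Y^2;H]}{1-\delta}\le\frac{\sqrt{\delta\,\mathbb EY^4}}{1-\delta}.$$
So $\mathbb EY^4\ge8(\mathbb EY^2)^2$, and the cumulant $\mathbb EY^4-3(\mathbb EY^2)^2$ is positive unless $X$ is constant. The vectors $v$ for which $X$ is constant form a subspace of dimension $d-r$. Lemma A.1 therefore applies with $k=r$ and $m=4$.

**General covariances.** Fix any $z_0$, and let $k=\lceil r/(2(K-1))\rceil$.

Suppose a quadratic polynomial is constant on an affine subspace of codimension $k-1$. It is then a constant plus a sum of $k-1$ products of two affine functions, so it depends on at most $2(k-1)$ linear forms. Since $2(k-1)(K-1)<r$, the polynomials $\log(p_i/p_1)$ cannot all be constant on such a subspace. Thus every linear subspace of dimension $d-k+1$ contains a vector $v$ such that some ratio $p_i/p_1$ is non-constant on the line $z_0+tv$.

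Let $Q(t)$ be the second-order Taylor polynomial of $\log p(z_0+tv)$, and put $G(t)=p(z_0+tv)-e^{Q(t)}$. After merging proportional terms, $G$ is a linear combination of $s\le K+1$ pairwise non-proportional functions $e^{Q_1},\dots,e^{Q_s}$, with $\deg Q_i\le2$. The combination is nontrivial, because $p$ contributes at least two non-proportional terms with positive coefficients.

These functions have different growth at $+\infty$, so they are linearly independent. As they are analytic, their Wronskian is not identically zero. It equals $e^{\sum_iQ_i}$ times a polynomial of degree at most $s(s-1)/2$.

Let $j\ge3$ be the order of vanishing of $G$ at zero. Replacing a suitable column by the derivatives of $G$ shows that the Wronskian vanishes to order at least $j-s+1$. Hence
$$j\le\frac{s(s-1)}2+s-1\le\frac{K(K+3)}2=:m .$$
The function $\log p(z_0+tv)-Q(t)$ has the same order of vanishing, so $\partial_v^j\log p(z_0)\ne0$. Lemma A.1 applies, and
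$$\frac km\ge\frac{r}{(K-1)K(K+3)}\ge\frac r{2K^3}.\qquad∎$$

#### Proof of Lemma A.1

By compactness of the Grassmannian and continuity, there are $c>0$ and a ball $U$ about $z_0$, of diameter at most one, with two properties. First, $p\ge c$ on $U$. Second, every subspace of dimension $d-k+1$ contains a unit vector $v$ such that, for some $3\le j\le m$, we have $|\partial_v^j\log p|\ge c$ throughout $U$.

We claim that for every convex $X\subset U$ and every quadratic polynomial $Q$,
$$\int_X|p-e^Q|\ge c\,|X|^{1+m/k}.\tag{3}$$

Assume $|X|>0$. By John's theorem, $X$ contains an ellipsoid $\mathcal E$ with $|\mathcal E|\ge c|X|$. Let its semi-axes be $a_1\ge\dots\ge a_d$, and put $a=a_{d-k+1}$. Then $a^k\ge c|X|$. Choose $v$ and $j$ for the span of the $d-k+1$ longest axes, and put $s=a/(2m)$.

For $z$ in the concentric ellipsoid of half the size, the points $z,z+sv,\dots,z+jsv$ lie in $\mathcal E$. The $j$-th finite difference of $Q$ on these points is zero. That of $\log p$ has absolute value at least $cs^j\ge cs^m$. So $|\log p-Q|\ge cs^m$ at one of the points. Since $|1-e^t|\ge\frac12\min(|t|,1)$, we get
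$$\sum_{i=0}^j|p-e^Q|(z+isv)\ge cs^m .$$
Integrating over $z$ proves (3).

The images of the cells of $f$ cut $U$ into at most $2^T$ convex sets $X_i$. On each one of positive volume, $f\#\gamma_d$ is the exponential of a quadratic. By (3) and convexity, the total error is at least
$$c\sum_i|X_i|^{1+m/k}\ge c\,|U|^{1+m/k}\,2^{-mT/k}.\qquad∎$$

### A.5 Proof of Theorem 5.1

It is convenient to allow one discontinuous operation, and to remove it at the end.

**Definition A.1** (Programs). A *slip* is a map $z\mapsto z+u\,1\{w^\top z\ge a\}$ with $u^\top w=0$. A *program of length $T$* is a composition of $T$ maps, each of which is a layer or a slip.

Programs are bijections of $\mathbb R^d$ that preserve null sets, so pushing forward by a program preserves $\ell_1$ distances. The inverse of a program is a program of the same length. So is its conjugate by an invertible affine map.

**Lemma A.2** (Removing Slips). *For every program $\Phi$ of length $T$, every density $q$ and every $\epsilon>0$, there is a planar flow $f$ of depth at most $2T$ with $\|f\#q-\Phi\#q\|_1\le\epsilon$.*

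Below, $n$ is a large integer, $D=2^{2n+1}$, and $e_2$ is the second coordinate vector.

**Lemma A.3** (Unmixing). *Let $d\ge2$, and let $p=\sum_{i=1}^Kp_i$ be a mixture, possibly with repeated components. Put $\hat p(z)=\sum_ip_i(z-iDe_2)$. For all large $n$, there is a program $\Phi_p$ of length $O_{\rm abs}((K+K_\Sigma d)n)$ with*
$$\|\Phi_p\#p-\hat p\|_1=O(n^{d+4}2^{-n}).$$

**Lemma A.4** (Reshaping). *Suppose each $\Sigma_i$ has an orthonormal eigenbasis in which no vector is orthogonal to $e_2$. For all large $n$, there is a planar flow $g$ of depth $O_{\rm abs}(Kd)$ such that*
$$g(iDe_2+\zeta)=iDe_2+\mu_i+\Sigma_i^{1/2}\zeta\qquad(1\le i\le K,\ \|\zeta\|\le n).$$

*Proof of Theorem 5.1.* If $r=0$, then Lemma 2.1 gives an exact transformation. Assume $r\ge1$.

Make an orientation-preserving affine change of variables after which $p_1$ is proportional to $\gamma_d$ and all ratios $p_i/p_1$ depend only on the first $r$ coordinates. This costs at most $8d+1$ layers. The target becomes the product of a mixture on $\mathbb R^{\max(r,2)}$, with the same $K$ and $K_\Sigma$, and a standard Gaussian. A flow on the first factor extends by the identity. So we may assume $d=\max(r,2)\le2r$.

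After a generic rotation of coordinates, which preserves $\gamma_d$, the hypothesis of Lemma A.4 holds.

Apply Lemma A.3 to $p$ and to the mixture $\gamma_d=\sum_i\pi_i\gamma_d$. Call the resulting programs $\Phi_p$ and $\Phi_\gamma$, and the separated mixtures $\hat p$ and $\hat\gamma$. Lemma A.4 gives
$$\|g\#\hat\gamma-\hat p\|_1\le2\int_{\|\zeta\|>n}\gamma_d=e^{-\Omega(n^2)} .$$
By the triangle inequality, the program $\Phi_p^{-1}\circ g\circ\Phi_\gamma$ transforms $\gamma_d$ into $p$ with error $O(n^{d+4}2^{-n})$.

Take $n=\lceil2\log_2(1/\epsilon)\rceil$. For small $\epsilon$, this error is at most $\epsilon/2$. Lemma A.2 now gives a planar flow with error at most $\epsilon$. Its depth is $O_{\rm abs}((K+K_\Sigma r)n)$ plus a term independent of $\epsilon$, and that term is absorbed when $\epsilon$ is small. ∎

#### Proof of Lemma A.2

Replace each slip by the ramp with vector $u/\delta$ and thresholds $a-\delta$ and $a$. The two maps agree outside the slab $a-\delta<w^\top z<a$. Call the resulting flow $f_\delta$.

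A fixed $z$ visits finitely many points during the program. For small $\delta$, none of them lies in the corresponding slab, so $f_\delta(z)=\Phi(z)$. By dominated convergence, the $q$-mass of $\{f_\delta\ne\Phi\}$ tends to zero. The $\ell_1$ distance is at most twice this mass. ∎

#### Proof of Lemma A.4

We keep the image of $iDe_2+\zeta$ in the form $c_i+M_i\zeta$, where $c_i=iDe_2+O(n)$ and $\|M_i\|=O(1)$. Call the set of these points, for $\|\zeta\|\le n$, the $i$-th cluster. Initially $M_i=I$.

Let $w$ be one of the chosen unit eigenvectors of $\Sigma_i^{1/2}$, with eigenvalue $\lambda$. Since $w^\top e_2\ne0$ and $D/n\to\infty$, there is a slab normal to $w$, of width $O(n)$, that contains cluster $i$ and misses the others. Apply the ramp across this slab with $u=(\lambda-1)w$. It multiplies $M_i$ by $I+(\lambda-1)ww^\top$, leaves the other matrices unchanged, and moves each center by $O(n)$. After $Kd$ such ramps, $M_i=\Sigma_i^{1/2}$ for every $i$.

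One translation now corrects $c_1$. For $i=2,\dots,K$ in turn, correct $c_i$ by a ramp normal to $e_2$, across a slab of width $D/2$ between clusters $i-1$ and $i$. This leaves the earlier clusters fixed and translates the rest. The ramp is admissible because $\|u\|=O(n/D)<1$. ∎

### A.6 Proof of Lemma A.3

Put $\eta=2^{-n}$ and $\lfloor t\rfloor_\eta=\eta\lfloor t/\eta\rfloor$. Let $E$ be the piecewise linear interpolant of $\exp$ at the nodes $\eta\mathbb Z$. It satisfies
$$E(t+a)=e^aE(t)\ \ (a\in\eta\mathbb Z),\qquad e^t\le E(t)\le e^{t+\eta},\qquad\lfloor E^{-1}(t)\rfloor_\eta=\lfloor\log t\rfloor_\eta\ \ (t>0).\tag{4}$$

In the next two lemmas, $s$ and $t$ are two coordinates of any affine coordinate system on $\mathbb R^d$. The programs leave the other coordinates unchanged.

**Lemma A.5** (Reading Digits). *For $s\in[0,2^N)$, let $\lambda(s)$ be an affine function of the $N$ binary digits of $\lfloor s\rfloor$. Let $J$ be a compact interval. Each of the following maps agrees on $[0,2^N)\times J$ with a program of length $O_{\rm abs}(N+1)$:*

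1. *$(s,t)\mapsto(s,t+\lambda(s))$;*
2. *$(s,t)\mapsto(s,e^{\lambda(s)}t)$, provided $J\subset(0,\infty)$.*

**Lemma A.6** (Exponential). *Let $a_0\in\eta\mathbb Z$, and let $J$ be a compact interval. The map $(s,t)\mapsto(E(s),t)$ agrees on $[a_0,a_0+2^N\eta)\times J$ with a program of length $O_{\rm abs}(N+1)$.*

We now define the memory. A *state* consists of a real number $x$, a real number $y\in[-2^n,2^n)$, a vector $\bar z\in\mathbb R^{d-2}$, and *registers*
$$R_1,R_2,\ldots\in\eta\mathbb Z\cap[-2^n,2^n).$$
The number of registers is an absolute constant. The state is represented by the point
$$z=\Big(x,\ \ y+\sum_{j\ge1}D^jR_j,\ \ \bar z\Big)\in\mathbb R^d.\tag{5}$$
When all registers are zero, this point is simply $(x,y,\bar z)$.

Consider the integer part of $\eta^{-1}\big(z_2+2^n+2^n\sum_{j\ge1}D^j\big)$. Its digits in base $D$ are $(\lfloor y\rfloor_\eta+2^n)/\eta$ and the numbers $(R_j+2^n)/\eta$. Thus $\lfloor y\rfloor_\eta$ and all the registers are affine functions of $O_{\rm abs}(n)$ binary digits of a shifted and rescaled second coordinate.

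**Lemma A.7** (Register Operations). *Restrict $x$ to a given compact interval, contained in $(0,\infty)$ in case (b). Let $\ell$ be an affine function of $\lfloor y\rfloor_\eta$ and the registers. Each of the following operations is performed by a program of length $O_{\rm abs}(n)$ that changes nothing else in the state.*

*(a) Add $\ell$ to $x$.*

*(b) Multiply $x$ by $e^\ell$.*

*(c) Add to $R_j$, or subtract from it, one of $\lfloor x\rfloor_\eta$, $\lfloor v^\top\bar z\rfloor_\eta$ and $1\{x\ge0\}$. Here $v$ is a fixed vector.*

*(d) Add to $R_j$, or subtract from it, $\lfloor\psi(\ell)\rfloor_\eta$. Here $\ell$ does not involve $R_j$, and $\psi(t)$ is one of $t$, $t+\mathrm{ReLU}(t)$, $E(t)$ and $\log t$.*

*In (c) and (d), the claim is for states in which the new register value, any number being rounded, and the argument $\ell$ in (d) are defined and have absolute value at most $2^{n-1}$.*

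*Proof of Lemma A.3.* We describe the program on the box $\mathcal B=[-n,n)^d$, viewed as a set of states with all registers zero. All numbers that occur in (c) and (d) below are $O(n^4)$, so the range conditions hold for large $n$.

Suppose a register was filled from data that have not changed since. It can then be reset to zero by repeating the same operations in reverse order with opposite signs. We call this *clearing* the register.

**Step 1:** *splitting the first coordinate.* Write $z_1=a+\eta\xi$, with $a\in\eta\mathbb Z$ and $\xi\in[0,1)$. Add $\lfloor x\rfloor_\eta=a$ to the register $R_2$, subtract $R_2$ from $x$, and divide $x$ by $\eta$. Now $x=\xi$.

We call $\omega=(a,y,\bar z)\in\mathcal B$ the *site*. It stays fixed until Step 6, and it labels the segment
$$Z_\omega=[a,a+\eta)\times\{(y,\bar z)\}.$$

**Step 2:** *a subroutine that evaluates the components.* Write
$$p_i(z)=\exp\Big(\alpha_i(z)-\sum_{k=1}^d(v_{ik}^\top z)^2\Big),$$
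where $\alpha_i$ is affine and the vectors $v_{ik}$ depend only on $\Sigma_i$. Number the components so that equal covariances are consecutive. This loses no generality, since the label found below can be renumbered as explained in Step 6.

By (c) and (d), any fixed affine function of $\omega$ can be placed in a register with error $O(\eta)$, using two operations. A register value $t=O(n)$ can be squared with error $O(n^4\eta)$, using three operations of type (d) and the identity
$$t^2=\exp\left(2\log(t+n^2)\right)-2n^2t-n^4 .$$
We add the $d$ squares to one register, clearing the scratch registers after each square. This takes $O_{\rm abs}(d)$ operations.

For each component with this covariance, a constant number of further operations computes the exponent, applies $\lfloor E(\cdot)\rfloor_\eta$, and adds $\eta$. The result is a number $\tilde p_i(\omega)\in\eta\mathbb Z$. Since $p_i$ is bounded and Lipschitz,
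$$\eta\le\tilde p_i(\omega)\le n,\qquad|\tilde p_i(\omega)-p_i(z)|=O(n^4\eta)\quad(z\in Z_\omega).\tag{6}$$
We clear this value and its scratch registers before the next component, and we clear the sum of squares before the next covariance.

We call the whole sequence a *sweep*. It takes $O_{\rm abs}(K+K_\Sigma d)$ operations and an absolute number of registers. It makes $\tilde p_1,\dots,\tilde p_K$ available in turn, and it ends with its scratch registers zero. Its values do not depend on $x$, so operations that change $x$ may be inserted into it. Put
$$S_i=\sum_{k\le i}\tilde p_k,\qquad\sigma=\lfloor\log S_K\rfloor_\eta,\qquad\sigma_i=\lfloor\log\tilde p_i\rfloor_\eta+\eta,$$
with $S_0=0$. These are functions of $\omega$, and they satisfy $e^\sigma\le S_K$ and $\tilde p_i<e^{\sigma_i}$.

**Step 3:** *scaling by the total density.* Accumulate $S_K$ in one sweep, and compute $\sigma$. Multiply $x$ by $e^\sigma$, then clear $\sigma$ and $S_K$. Now $x=e^\sigma\xi\in[0,S_K)$.

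**Step 4:** *finding the label.* Set $R_1=1$. In one sweep, accumulate the sums $S_i$. For each $i<K$, subtract $S_i$ from $x$, add $1\{x\ge0\}$ to $R_1$, and add $S_i$ back to $x$. Then clear the accumulated sum by another sweep. The register $R_1$ now holds the unique label $I$ with
$$S_{I-1}\le x<S_I .$$

**Step 5:** *rescaling the labelled part.* When $\ell\in\eta\mathbb Z$, two operations of type (d) add $\mathrm{ReLU}(\ell)$ to a register exactly. By (6),
$$\tilde p_i\,1\{i\le I\}=\mathrm{ReLU}\big(\tilde p_i-n\,\mathrm{ReLU}(i-I)\big),$$
and the same holds with $I-1$ in place of $I$. So one sweep computes $S_I$ and $S_{I-1}$, and from their difference we compute $\sigma_I$.

Subtract $S_{I-1}$ from $x$, and multiply $x$ by $e^{-\sigma_I}$. The registers filled in this step depend only on $\omega$ and $I$, so we can clear them. Now
$$x=\xi':=e^{-\sigma_I}\left(e^\sigma\xi-S_{I-1}\right)\in[0,1).$$

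**Step 6:** *restoring the first coordinate.* If the components were renumbered in Step 2, first restore the original label. Any function on $\{1,\dots,K\}$ with integer values is an affine function plus an integer combination of the terms $\mathrm{ReLU}(I-i)$. So $O_{\rm abs}(K)$ operations write the original label in a spare register, erase $I$ using the inverse permutation, and move the new value to $R_1$. We continue to call it $I$.

Multiply $x$ by $\eta$, add $R_2$ to $x$, and subtract $\lfloor x\rfloor_\eta$ from $R_2$. Since $\xi'\in[0,1)$, this sets $R_2$ to zero. Only $R_1=I$ remains nonzero. By (5), the program $\Phi_p$ has acted as
$$(a+\eta\xi,\ y,\ \bar z)\ \longmapsto\ (a+\eta\xi',\ y,\ \bar z)+IDe_2.\tag{7}$$
It uses an absolute number of sweeps and $O_{\rm abs}(K)$ further operations. Its length is therefore $O_{\rm abs}((K+K_\Sigma d)n)$.

The multiplications in Steps 3 and 5 require $x\ge\delta$ for some $\delta>0$. We may choose $\delta$ freely without changing the length. The inputs that violate this condition have $\xi<\delta$, or $e^\sigma\xi-S_i\in[0,\delta)$ for some $i$. Choose $\delta$ so small that they form a set $\mathcal X\subset\mathcal B$ of volume at most $\eta$. Then (7) holds on $\mathcal B\setminus\mathcal X$.

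**Step 7:** *the error.* Define two nonnegative functions.

- $p^-$ equals $e^{\sigma(\omega)}$ on each $Z_\omega\setminus\mathcal X$, and is zero elsewhere.
- $p^+$ equals $e^{\sigma_i(\omega)}$ on each $Z_\omega+iDe_2$, and is zero elsewhere.

The box has volume $(2n)^d$, and the mass of $p$ outside it is $e^{-\Omega(n^2)}$. So (6) gives
$$\|p^--p\|_1+\|p^+-\hat p\|_1=O(n^{d+4}\eta).\tag{8}$$

By (7), the part of $Z_\omega\setminus\mathcal X$ with label $i$ is mapped into $Z_\omega+iDe_2$ by an affine map of slope $e^{\sigma-\sigma_i}$. This turns the density $e^\sigma$ into $e^{\sigma_i}$. By Fubini's theorem, $\Phi_p\#p^-\le p^+$ almost everywhere. Therefore, using (8),
$$\|\Phi_p\#p^--p^+\|_1=\int p^+-\int p^-=O(n^{d+4}\eta).$$
The triangle inequality and (8) finish the proof. ∎

#### Proof of Lemma A.5

We use induction on $N$, for all intervals $J$ at once. For $N=0$, the map is a translation or a scaling of $t$.

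For $N\ge1$, put $a=2^{N-1}$ and $\beta=1\{s\ge a\}$. Write $\lambda(s)=\theta\beta+\lambda'(s-a\beta)$, where $\lambda'$ depends on the lower $N-1$ digits.

(1) Choose $M>2(\max_J|t|+\max|\lambda'|)$, and perform the following.

1. Add $M\,1\{s\ge a\}$ to $t$.
2. Subtract $a\,1\{t\ge M/2\}$ from $s$.
3. Run the program for $\lambda'$ that is valid for $|t|\le2M$.
4. Add $a\,1\{t\ge M/2\}$ to $s$.
5. Add $(\theta-M)\,1\{s\ge a\}$ to $t$.

By the choice of $M$, all four indicators equal $\beta$. So the result is $(s,t+\lambda(s))$, and the length has grown by four slips.

(2) Let $M>0$ and $0<t<L$. We can multiply $t$ by $M$ exactly when $s\ge a$, in three steps. Add $L\,1\{s\ge a\}$ to $t$, apply the layer $t\mapsto t+(M-1)\mathrm{ReLU}(t-L)$, and subtract $L\,1\{s\ge a\}$ from $t$.

Now repeat the recursion in (1). Replace the conditional additions of $M$ and $\theta-M$ by conditional multiplications by $M$ and $e^\theta/M$. Replace the threshold $M/2$ by $\sqrt M$. Take the inner program to be valid on a compact subinterval of $(0,\infty)$ that contains $J$ and $MJ$.

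Since $J$ is bounded away from zero, all indicators again equal $\beta$ when $M$ is large. The length grows by eight. ∎

#### Proof of Lemma A.6

By (4), a translation and a scaling reduce the claim to $a_0=0$. We use induction on $N$, for all $J$ at once. For $N=0$, the function $E$ is affine on $[0,\eta)$.

For $N\ge1$, put $a=2^{N-1}\eta$, choose $M>2\max_J|t|$, and perform the following.

1. Add $M\,1\{s\ge a\}$ to $t$.
2. Subtract $a\,1\{t\ge M/2\}$ from $s$.
3. Run the program for $[0,a)$ that is valid for $|t|\le2M$. Now $s\in[1,e^a)$.
4. Add $(e^a-1)\,1\{t\ge M/2\}$ to $s$.
5. Subtract $M\,1\{s\ge e^a\}$ from $t$.
6. Apply the layer $s\mapsto s+(e^a-1)\mathrm{ReLU}(s-e^a)$.

Let $s_0$ be the input. If $s_0<a$, only the third instruction acts, and the output is $(E(s_0),t)$.

If $s_0\ge a$, then after the fourth instruction $s=e^a+E(s_0-a)-1\ge e^a$. The fifth instruction restores $t$, and the sixth gives $s=e^aE(s_0-a)=E(s_0)$. The length grows by five. ∎

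#### Proof of Lemma A.7

For (a) and (b), apply Lemma A.5 with $t=z_1$ and with $s$ the shifted and rescaled second coordinate.

For (c), note from (5) that adding $\theta$ to $R_j$ means adding $D^j\theta$ to $z_2$. For the indicator, this is one slip. For the other two cases, apply Lemma A.5 with $t=z_2$, and with $s=(x+2^n)/\eta$ or $s=(v^\top\bar z+2^n)/\eta$. If $v=0$, there is nothing to do.

For (d), the last identity in (4) lets us replace $\log$ by $E^{-1}$. Each $\psi$ is then continuous and strictly increasing. It can be applied to $x$ on the required range by a program of length $O_{\rm abs}(n)$. For $t+\mathrm{ReLU}(t)$ this is one layer. For $E$ and $E^{-1}$, use the program of Lemma A.6 on $[-2^n,2^n)$ and its inverse, with $t=z_2$.

Let $x_0$ be the left endpoint of the interval for $x$, and perform the following.

1. Replace $x$ by $\delta(x-x_0)$.
2. Add $\ell$ to $x$.
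3. Apply $\psi$ to $x$.
4. Add $\pm\lfloor x\rfloor_\eta$ to $R_j$.
5. Undo the first three instructions, in reverse order.

The last instruction restores $x$, because $\ell$ does not involve $R_j$.

The function $\ell$ takes finitely many values, and $\lfloor\psi(\cdot)\rfloor_\eta$ is constant on a small interval to the right of each admissible value. So for small enough $\delta>0$,
$$\lfloor\psi(\ell+\delta(x-x_0))\rfloor_\eta=\lfloor\psi(\ell)\rfloor_\eta$$
on all admissible states. This is the required update. ∎
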